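\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Source-Channel Rate for Weakly Correlated Bits over a Class of Multiple-Access Broadcast Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless transmission of two uniform binary sources with correlation $\rho$ over semi-orthogonal multiple-access broadcast relay channels (MABRCs) is studied. The transmitters use parallel binary-input bands that satisfy symmetry and non-degeneracy conditions, such as binary adder channels with erasures. The relay and the destination hear either the same bands or disjoint sets of bands. For every $\rho$ below a positive, channel-dependent threshold, the optimal number of channel uses per source sample is determined exactly. In the absence of side information, it is attained by time sharing between uncoded transmission and independent random codewords. The converse shows that the correlation of a source sample can be used profitably only once per receiver. As a result, the tradeoff between correlation preserving mapping (CPM) to the relay and CPM to the destination can be unavoidable. If both receivers have side information of a certain symmetric form, CPM gives no gain for small $\rho$.
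\end{abstract}

\section{Introduction}

In the multiple-access relay channel (MARC), a relay helps several transmitters to reach one destination \cite{KGG}. In the MABRC, the relay must recover the sources as well. Correlated sources allow the transmitters to correlate their channel inputs. Cover, El Gamal and Salehi introduced the CPM technique for this purpose, and showed that it can outperform separate source and channel coding on the multiple-access channel (MAC) \cite{CES}.

Murin, Dabora and G\"und\"uz brought CPM to the MARC and the MABRC \cite{MDG12}, \cite{MDG13}. One of their schemes directs CPM at the relay and the other directs it at the destination. They noted a tradeoff between the two, and asked about a scheme that relies on CPM throughout. In \cite{MDG14} they gave a scheme in which both receivers decode CPM codewords. How much more can be gained is not known in general. Even for the MAC, single-letter CPM can be improved by codes that act on several samples at a time \cite{Dueck}, \cite{Pad}, \cite{SP}.

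Two techniques strengthen the cut-set bound for these problems. Kang and Ulukus use the fact that the maximal correlation of the inputs cannot exceed that of the sources \cite{Wit}, \cite{KU}, and their bound is extended to the MARC in \cite{MDG14}. Lapidoth and Wigger \cite{LW}, and G\"uler, G\"und\"uz and Yener \cite{GGY}, condition on a variable that makes the sources independent. Both techniques evaluate mutual informations in a single channel use.

In this paper we bound \emph{the number of channel uses in which the inputs can be profitably correlated}. A source sample can be repeated in order to correlate many input pairs, but repetition makes the channel outputs dependent. We show that for weakly correlated sources every way of reusing or spreading the correlation loses at least as much as it gains.

\subsection*{Main Contributions}

We consider uniform binary sources, and semi-orthogonal MABRCs built from binary-input links that are \emph{regular} and \emph{balanced} in the sense of Section~\ref{sec:model}. The two receivers hear the same bands or disjoint sets of bands. For all $\rho$ below a threshold $\rho_0>0$ we find the optimal source-channel rate, with no error term. The converse applies to all block lengths, decoders and relay strategies. The threshold depends on the channel, and we do not evaluate it.

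Three consequences hold in this range of $\rho$. First, on the example channel of \cite[Sec.~III]{MDG12} the optimal rate is $(4-\rho)/3$. Second, with erasures, the single-letter necessary conditions described above overestimate the gain of CPM by an arbitrarily large factor. Third, we give an MABRC on which the optimal gain lies exactly halfway between that of the schemes of \cite{MDG12} and that allowed by the maximal correlation bound. On this MABRC the two receivers cannot both obtain the gain that each would obtain alone. To our knowledge, these are the first exact rates for sources without a common part in which separation and these necessary conditions are all strictly loose.

The main tool is a rigidity inequality, Proposition~\ref{prop:budget}. It is modeled on the theorem of Friedgut, Kalai and Naor \cite{FKN}, by which an almost linear Boolean function of independent bits is close to a constant or, up to sign, to one of the bits. Here the channel inputs are not independent, and only the dependence among their noisy outputs is controlled. We overcome this with Marton's coupling \cite{Marton}. Orthogonal expansions of encoders were used earlier to bound correlation in \cite{Wit}, \cite{SP}.

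Section~\ref{sec:model} defines the model, and Section~\ref{sec:example} presents the examples. The general results are stated and proved in Section~\ref{sec:main}. Sections~\ref{sec:disc} and~\ref{sec:conc} contain a discussion and conclusions.

\section{Notations and System Model}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $J\subseteq\{1,\dots,n\}$, let $\chi_J(s)=\prod_{j\in J}s_j$. Information is measured in nats, except in Section~\ref{sec:example}, where it is measured in bits.

The source pairs $(S_{1,j},S_{2,j})\in\{\pm1\}^2$ are i.i.d., with uniform marginals and $\E[S_1S_2]=\rho\in(0,1)$.

A \emph{link} is a channel $Q(y|x_1,x_2)$ with inputs in $\{\pm1\}$ and a finite output alphabet. Let $I_Q(c)$ denote $I(X_1,X_2;Y)$ when the inputs have uniform marginals and $\E[X_1X_2]=c$. Put $V=(X_1+X_2)/2$. The link is \emph{regular} if the following hold.
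\begin{itemize}
\item[R1.] Negating both inputs amounts to a permutation of the output alphabet.
\item[R2.] There are functions $\varphi,\psi$ with $\E[\varphi(Y)|X_1,X_2]=V$ and $\E[\psi(Y)|X_1,X_2]=V^2$.
\item[R3.] For some $\eta>0$, all independent inputs with means $\mu_1,\mu_2$ satisfy $I(X_1,X_2;Y)\le I_Q(0)-\eta(\mu_1^2+\mu_2^2)$.
\item[R4.] $I_Q'(0)>0$.
\end{itemize}
Condition R2 holds whenever the four rows of $Q$ are linearly independent. Condition R3 says that uniform inputs are the non-degenerate optimum among independent inputs, and R4 says that positive correlation helps. A link is \emph{balanced} if exchanging its two inputs amounts to a permutation of the output alphabet.

We use the semi-orthogonal model of \cite{MDG12}, with channel law $p(y_R|x_3)p(y_S,y_3|x_1,x_2)$. The relay observes $Y_3$ and the destination observes $(Y_S,Y_R)$. The capacity of $p(y_R|x_3)$ is denoted by $C_R$. Each transmitter sends one bit in each of $L$ \emph{bands}. For $r\in\{3,S\}$, receiver $r$ hears a nonempty set $\mL_r$ of bands through links $Q_{r,\ell}$:
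\[
p(y_r|x_1,x_2)=\prod_{\ell\in\mL_r}Q_{r,\ell}(y_{r,\ell}|x_{1,\ell},x_{2,\ell}).
\]
The noises at the two receivers may be dependent. We write $I_{r,\ell}$ for $I_{Q_{r,\ell}}$. The MAC is the case $Y_3=Y_S$, $C_R=0$.

An $(n,m)$ code maps $S_i^n$ to $m$ channel inputs at transmitter $i$. Each relay input is an arbitrary function of the relay's past observations. An error occurs unless both receivers recover $(S_1^n,S_2^n)$. A rate $\kappa$ is \emph{achievable} if there are codes with $n\to\infty$, $m\le\kappa n$ and vanishing error probability. The infimum of the achievable rates is $\kappa^*$. Side information is absent, except in Theorem~\ref{thm:side}.

\section{Suboptimality of the Known Bounds}\label{sec:example}

The \emph{$\alpha$-adder}, $0<\alpha\le1$, outputs $X_1+X_2$ with probability $\alpha$ and an erasure otherwise. With $h$ the binary entropy function,
\[
I_Q(c)=\alpha\Big[h\Big(\frac{1+c}{2}\Big)+\frac{1+c}{2}\Big].
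\]
This link is balanced and satisfies R1 and R4. For R2, take $\varphi=y/(2\alpha)$ and $\psi=y^2/(4\alpha)$, with both equal to zero on an erasure.

To check R3, let $q=(\frac14,\frac12,\frac14)$ on $\{-2,0,2\}$. The moment generating function of $q$ is at most $e^{\lambda^2}$, so a law with mean $a$ has divergence at least $a^2/4$ nats from $q$. For independent inputs this gives
\begin{align*}
H(X_1+X_2)&=\tfrac32+\tfrac12\mu_1\mu_2-D(P_{X_1+X_2}\|q)\\
&\le\tfrac32+\tfrac12\mu_1\mu_2-\tfrac14(\mu_1+\mu_2)^2\\
&=\tfrac32-\tfrac14(\mu_1^2+\mu_2^2).
\end{align*}
Hence the $\alpha$-adder is regular. Define
\[
\Delta=h\Big(\frac{1+\rho}{2}\Big)-1+\frac\rho2=\frac\rho2+O(\rho^2).
\]

The \emph{two-band channel} has parameters $0\le\beta<\alpha$ with $\alpha+\beta\le1$, and $C_R=0$. Band 1 reaches the relay through an $\alpha$-adder and the destination through a $\beta$-adder. In band 2 the roles are reversed. When $\beta=0$, the two weaker links are absent.

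\begin{proposition}\label{prop:ex}
Fix $\alpha$ and $\beta$, and let $\rho$ be sufficiently small.

(a) For the $\alpha$-adder MAC, $\frac32\alpha\kappa^*=H(S_1,S_2)-\alpha\Delta$. In particular, $\kappa^*=(4-\rho)/3$ for $\alpha=1$.

(b) For the two-band channel, $\frac32(\alpha+\beta)\kappa^*=H(S_1,S_2)-G$, where
\[
G=\tfrac12(\alpha+\beta)\Delta\ \text{ if }\beta>0,\qquad G=\alpha\Delta\ \text{ if }\beta=0.
\]
\end{proposition}

\begin{proof}
Apply Theorems~\ref{thm:ach} and~\ref{thm:conv} below. In (a) the gain is $\alpha\Delta\theta_1$ with $\theta_1\le1$. In (b) it is $\Delta\min\{\alpha\theta_1+\beta\theta_2,\ \beta\theta_1+\alpha\theta_2\}$, subject to $\theta_1+\theta_2\le1$ if $\beta>0$, and to $\theta_1,\theta_2\le1$ if $\beta=0$. The resulting rates are at least $(4-\rho)/3>1$, so the constraints $\theta_\ell\le\kappa$ are inactive.
\end{proof}

In the MARC of \cite[Sec.~III]{MDG12}, the destination observes a noiseless adder and can compute everything that the relay observes. The optimal rate for that channel is therefore also $(4-\rho)/3$.

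Now consider any necessary condition that compares source quantities with $\kappa$ times input-output mutual informations of one channel use, over a set of input and auxiliary laws determined by the sources. The single-letter bounds of \cite{MDG13}, \cite{MDG14}, \cite{KU}, \cite{LW}, \cite{GGY}, written for rate $\kappa$, are of this type. Erasures multiply each of these mutual informations by $\alpha$, so in (a) the condition depends only on $\alpha\kappa$. As it is valid for $\alpha=1$, it cannot exclude any gain below $\Delta$. The true gain is $\alpha\Delta$. Thus \emph{every such condition overestimates the gain by a factor of at least $1/\alpha$}.

Next, consider (b) with $\beta>0$. The sum condition at the destination in \cite[Thm.~1]{MDG12}, and the one at the relay in \cite[Thm.~2]{MDG12}, are conditioned on both sources. The two inputs are then independent, so neither theorem gives a positive gain. The maximal correlation bound allows two independent source samples in each channel use, one in each band, which corresponds to a gain of $(\alpha+\beta)\Delta$. The optimal gain is the midpoint. Either receiver, if served alone, would gain $\alpha\Delta$. Hence \emph{no code gives both receivers their full CPM gain}.

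\section{Joint Source-Channel Coding for Weakly Correlated Sources}\label{sec:main}

The optimal rate is described by the following conditions on $\kappa$ and $\theta_1,\dots,\theta_L$:
\begin{subequations}\label{eq:cond}
\begin{align}
&0\le\theta_\ell\le\kappa,\qquad \sum_{\ell\in\mL_r}\theta_\ell\le1,\quad r\in\{3,S\},\label{eq:condA}\\
&H(S_1,S_2)\le\sum_{\ell\in\mL_3}\big[\theta_\ell I_{3,\ell}(\rho)+(\kappa-\theta_\ell)I_{3,\ell}(0)\big],\label{eq:condB}\\
&H(S_1,S_2)\le\sum_{\ell\in\mL_S}\big[\theta_\ell I_{S,\ell}(\rho)+(\kappa-\theta_\ell)I_{S,\ell}(0)\big]\nonumber\\
&\hspace{2.4cm}+\kappa C_R.\label{eq:condC}
\end{align}
\end{subequations}
A \emph{slot} is one use of one band. The sufficiency of \eqref{eq:cond} follows from standard techniques \cite{CES}, \cite{Tuncel}, \cite{GEGP}, \cite{MDG14}. The new part is its necessity.

\begin{theorem}\label{thm:ach}
Let all links be regular and balanced, and let $\mL_3$ and $\mL_S$ be equal or disjoint. If \eqref{eq:cond} holds for some $\theta$, then $\kappa^*\le\kappa$.
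\end{theorem}

\begin{proof}
Increase $\kappa$ slightly, so that \eqref{eq:condB} and \eqref{eq:condC} are strict.

\subsubsection{Codebook construction}
Assign $\lfloor\theta_\ell n\rfloor$ sample indices to band $\ell$, so that bands heard by the same receiver get disjoint sets. Reserve one slot of the band for each index. For every sequence $s_i^n$, draw independent uniform bits for the unreserved slots. For every pair $(s_1^n,s_2^n)$, draw an i.i.d.\ relay codeword from a law that achieves $C_R$.

\subsubsection{Encoding}
The transmitters send the assigned samples uncoded in the reserved slots, and their codewords in the other slots. The relay sends the codeword of its estimate during the next block. This delay has negligible cost over many blocks.

\subsubsection{Decoding}
Each receiver lists the typical source pairs that are jointly typical with its outputs in the reserved slots. It selects the listed pair whose codewords are jointly typical with its remaining outputs.

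\subsubsection{Error probability analysis}
Fix a receiver and a nonempty $\mA\subseteq\{1,2\}$. Let $h_\mA$ be the entropy per sample of the sources in $\mA$, given the other source and the outputs in the reserved slots. Let
\[
R_\mA=\sum_{\ell\in\mL_r}(\kappa-\theta_\ell)I(X_{\mA,\ell};Y_{r,\ell}|X_{\mA^c,\ell})
\]
for independent uniform inputs, with $\kappa C_R$ added at the destination. At most $e^{n(h_\mA+o(1))}$ listed pairs are wrong in exactly the sources in $\mA$. Each passes the test with probability at most $e^{-n(R_\mA-o(1))}$.

By \eqref{eq:cond}, $h_{\{1,2\}}<R_{\{1,2\}}$. We always have $h_{\{1\}}+h_{\{2\}}\le h_{\{1,2\}}$ and $R_{\{1\}}+R_{\{2\}}\ge R_{\{1,2\}}$. For balanced links, $h_{\{1\}}=h_{\{2\}}$ and $R_{\{1\}}=R_{\{2\}}$. Hence $h_\mA<R_\mA$ for all $\mA$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let all links be regular, and let $\mL_3$ and $\mL_S$ be equal or disjoint. There is $\rho_0>0$, depending only on the links, such that for $\rho\le\rho_0$ every achievable $\kappa$ satisfies \eqref{eq:cond} for some $\theta$. If the links are also balanced, then for these $\rho$ the rate $\kappa^*$ is the least $\kappa$ for which \eqref{eq:cond} is feasible.
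\end{theorem}

The proof occupies the next three subsections.

\subsection{Bounds for a single slot}

Fix a code and a receiver, and assume $\rho\le1/2$. Number the slots heard by this receiver $t=1,\dots,M$. Their outputs $Y=(Y_1,\dots,Y_M)$ are independent given the sources. Let $\varphi_t,\psi_t$ be the functions of R2 for slot $t$. Let $K\ge1$ bound the absolute values of these functions over all links. Define
\[
U_j=\frac{S_{1,j}+S_{2,j}}2,\quad V_t=\frac{X_{1,t}+X_{2,t}}2,\quad \nu=\E U_j^2=\frac{1+\rho}2.
\]
Expand the inputs as $X_{i,t}=\sum_J f_{i,t}(J)\chi_J(S_i^n)$, and put
\[
a_t(J)=\frac{f_{1,t}(J)+f_{2,t}(J)}2,\qquad
\tau_t=\sum_{J\ne\emptyset}\rho^{|J|-1}a_t(J)^2.
\]
By Parseval's identity, $\sum_Ja_t(J)^2\le1$, so $0\le\tau_t\le1$. Direct computation gives
\begin{align}
\E[V_t\chi_J(U)]&=\nu^{|J|}a_t(J),\label{eq:four}\\
\E[X_{1,t}X_{2,t}]&=\sum_J\rho^{|J|}f_{1,t}(J)f_{2,t}(J).\label{eq:corr}
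\end{align}
Since $f_{1,t}(J)f_{2,t}(J)\le a_t(J)^2$, the covariance of the inputs lies in $[-\rho,\rho\tau_t]$. One may think of $\tau_t$ as the number of source samples spent on slot $t$.

\begin{lemma}\label{lem:slot}
Let slot $t$ use a regular link $Q$, and fix $\gamma\in(0,1]$. For all $\rho$ below a threshold depending only on $Q$ and $\gamma$,
\[
I(X_{1,t},X_{2,t};Y_t)\le I_Q(0)+\big(I_Q(\rho)-I_Q(0)\big)z_t,
\]
where $z_t=\tau_t+\gamma\tau_t(1-\tau_t)\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\Phi(\mu,c)$ be the mutual information for inputs with mean vector $\mu$ and covariance $c$. It is uniformly continuous, smooth near $(0,0)$, and even in $\mu$ by R1. By R3, its Hessian in $\mu$ is negative definite at $(0,0)$. Hence, for small $|c|$, the function $\Phi(\cdot,c)$ is concave on a fixed ball about the origin, and its maximum on that ball is $\Phi(0,c)=I_Q(c)$. Outside the ball, R3 and uniform continuity give $\Phi(\mu,c)\le I_Q(c)$ for small $|c|$.

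By R4, $I_Q$ is increasing on $[-\rho,\rho]$ for small $\rho$. The mutual information is therefore at most $I_Q(\rho\tau_t)$. This differs from the linear interpolation between $I_Q(0)$ and $I_Q(\rho)$ by $O(\rho^2)\tau_t(1-\tau_t)$. The claim follows because $I_Q(\rho)-I_Q(0)\ge\rho I_Q'(0)/2$ for small $\rho$.
\end{proof}

\begin{lemma}\label{lem:obs}
Suppose that, given the sources, $\hat U_1,\dots,\hat U_n,Y_t$ are independent and $\hat U_j$ has mean $U_j$. If $|\hat U_j|\le K'$ for all $j$, then
\[
\sum_{J\ne\emptyset}(2K')^{-2|J|}a_t(J)^2\le2K^2I(Y_t;\hat U^n).
\]
\end{lemma}

\begin{proof}
Round each $\hat U_j$ independently to a sign $\Xi_j$ with mean $\hat U_j/K'$. Given the sources, these signs are independent with means $U_j/K'$. Hence $\Xi$ is uniform on $\{\pm1\}^n$. By \eqref{eq:four}, the Fourier coefficients of $\E[\varphi_t(Y_t)|\Xi]$ are $(\nu/K')^{|J|}a_t(J)$, so its variance is at least the left-hand side. By Pinsker's inequality, this variance is at most $2K^2I(Y_t;\Xi)\le2K^2I(Y_t;\hat U^n)$.
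\end{proof}

We also need two facts about $v_t=\Var(V_t)$. With $\mu=\E V_t=a_t(\emptyset)$, equation \eqref{eq:corr} gives $\E[X_{1,t}X_{2,t}]\le\mu^2+\rho(1-\mu^2)$. As $V_t^2=(1+X_{1,t}X_{2,t})/2$, we obtain
\begin{equation}\label{eq:var}
v_t\le\nu(1-\mu^2)\le\nu.
\end{equation}
Moreover, $\Pr(V_t=0)\ge(1-\rho)(1-\mu^2)/2\ge v_t/3$ and $\Pr(V_t\ne0)\ge v_t$. If $V_t^*$ is an independent copy of $V_t$, then for every real $b$,
\begin{align}
|\E e^{2\pi\mathrm ibV_t}|^2&=1-2\E\sin^2\big(\pi b(V_t-V_t^*)\big)\nonumber\\
&\le1-4\Pr(V_t=0)\Pr(V_t\ne0)\sin^2\pi b\nonumber\\
&\le\exp(-v_t^2\sin^2\pi b).\label{eq:char}
\end{align}

\subsection{The correlation budget}

The information lost through dependence among the outputs is
\[
D=\sum_tH(Y_t)-H(Y).
\]

\begin{proposition}\label{prop:budget}
There are $\rho_1>0$, $\gamma\in(0,1]$ and $C_0$, depending only on $K$, such that for $\rho\le\rho_1$, all $n$ and $M$, and all encoders,
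\[
\sum_{t=1}^M\big[\tau_t+\gamma\tau_t(1-\tau_t)\big]\le n+C_0D.
\]
\end{proposition}

Two features of this bound lead to an exact converse. It is linear in $D$, with no term of order $\sqrt{nD}$, and it penalizes fractional values of $\tau_t$. The proof uses Marton's coupling \cite{Marton}, whose short derivation we recall.

\begin{lemma}\label{lem:marton}
From $Y$ and independent randomness one can generate a vector $Y'$, with independent coordinates and the same marginals as $Y$, such that
\[
\sum_t\E\big[\Pr(Y_t\ne Y_t'|Y)^2+\Pr(Y_t\ne Y_t'|Y')^2\big]\le2D.
\]
\end{lemma}

\begin{proof}
Let $p$ be the law of $Y_t$ given $Y^{t-1}$, and let $q$ be its marginal law. Draw $Y_t'$ from $Y_t$ according to a maximal coupling of $p$ and $q$. Then $Y_t'$ has law $q$ given $(Y^{t-1},Y'^{\,t-1})$, and
\begin{align*}
\Pr(Y_t\ne Y_t'|Y)&=\big(1-q(Y_t)/p(Y_t)\big)_+,\\
\Pr(Y_t\ne Y_t'|Y',Y^{t-1})&=\big(1-p(Y_t')/q(Y_t')\big)_+.
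\end{align*}
By Jensen's inequality, the $t$-th term is at most $\E\sum_y(p-q)^2/\max(p,q)$. Taylor's theorem gives $p\ln(p/q)-p+q\ge(p-q)^2/(2\max(p,q))$. The term is thus at most $2I(Y_t;Y^{t-1})$, and these bounds sum to $2D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
Throughout, $C$ denotes constants that depend only on $K$. Let $A$ be the matrix with entries $A_{tj}=a_t(\{j\})$ and columns $A_j$. Put
\[
\delta_j=1-\max_t|A_{tj}|,\qquad \delta=\sum_j\delta_j.
\]
Thus $\delta_j=0$ means that sample $j$ is sent uncoded in some slot, up to a sign. Call $j$ \emph{good} if $\delta_j\le\delta_0$, and \emph{bad} otherwise. The constant $\delta_0\le1/4$ is chosen in the first step.

Take $Y'$ from Lemma~\ref{lem:marton}, and define vectors $F,F',N,N'$ by
\begin{align*}
F_t&=\varphi_t(Y_t)-\E V_t,& N&=F-\E[F'|Y],\\
F_t'&=\varphi_t(Y_t')-\E V_t,& N'&=F'-\E[F|Y'].
\end{align*}
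The $F_t'$ are independent, centered and bounded by $2K$. With $p_t=\Pr(Y_t\ne Y_t')$, the lemma gives
\begin{equation}\label{eq:N}
\E|N|^2+\E|N'|^2+\sum_tp_t^2\le CD.
\end{equation}
Given $Y$, the vector $Y'$ is independent of the sources. Hence, for every function $T$ of the sources and $Y$,
\begin{equation}\label{eq:swap}
\E[F_tT]=\E[F_t'T]+\E[N_tT].
\end{equation}

\subsubsection{Good samples}
For good $j$, let $t(j)$ be a slot with $|A_{t(j)j}|=1-\delta_j$. These slots are distinct, since the rows of $A$ have norm at most one and $2(3/4)^2>1$. After negating sample $j$ of both sources if necessary, we may assume $A_{t(j)j}>0$. Then
\[
\delta_j=\Pr(X_{1,t(j)}\ne S_{1,j})+\Pr(X_{2,t(j)}\ne S_{2,j}).
\]
So $e_j=U_j-V_{t(j)}$ satisfies $|e_j|\le2$ and $\Pr(e_j\ne0)\le\delta_j$.

Let $T_j=e_j+\varphi_{t(j)}(Y_{t(j)})$. Given the sources, the $T_j$ are independent with means $U_j$. They are therefore orthogonal, and they are bounded by $K+2$. For $t\ne t(j)$, conditional independence and \eqref{eq:four} give $\nu A_{tj}=\E[F_tT_j]$. Using \eqref{eq:swap} and $\E[F_t'F_{t(j)}']=0$, we get
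\[
\nu A_{tj}=\E[N_tT_j]+\E[F_t'e_j]-\E[F_t'N'_{t(j)}].
\]

We sum the squares of the three terms over good $j$ and $t\ne t(j)$. Bessel's inequality for the $T_j$ bounds the first sum by $C\E|N|^2$. Bessel's inequality for the $F_t'$ bounds the third by $C\E|N'|^2$. For the second, every unit vector $u$ satisfies
\[
\E[\ip u{F'}e_j]\le\|\ip u{F'}\|_4\|e_j\|_{4/3}\le C\delta_j^{3/4},
\]
so $\sum_t(\E[F_t'e_j])^2\le C\delta_j^{3/2}$. Altogether,
\[
\sum_{j\text{ good}}|A_j|^2\le\sum_{j\text{ good}}\big[(1-\delta_j)^2+C_1\delta_j^{3/2}\big]+CD,
\]
where $C_1$ depends on $K$ but not on $\delta_0$. Fix $\delta_0\in(0,1/4]$ with $\delta_0+C_1\sqrt{\delta_0}\le1$. Then
\begin{equation}\label{eq:good}
\sum_{j\text{ good}}|A_j|^2\le\sum_{j\text{ good}}(1-\delta_j)+CD.
\end{equation}

\subsubsection{Bad samples}
Let $B_{tj}=\E[F_t'U_j]/\nu$. The $F_t'$ are orthogonal, and so are the $U_j$. By the Cauchy--Schwarz inequality, $B$ has operator norm at most $2K$. By \eqref{eq:swap}, $A_{tj}-B_{tj}=\E[N_tU_j]/\nu$, so Bessel's inequality gives $\sum_j|A_j-B_j|^2\le2\E|N|^2$. Define
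\[
d_j=|A_j-B_j|^2+\E\ip{B_j}N^2+\E\ip{B_j}{N'}^2+\sum_tB_{tj}^2p_t^2.
\]
The operator norm bound and \eqref{eq:N} give $\sum_jd_j\le CD$.

\emph{Claim: there is $\epsilon\in(0,1]$, depending only on $K$, such that $j$ is good whenever $d_j\le\epsilon$ and $|A_j|^2\ge1-\epsilon$.}

Assume these two inequalities. Let $o(1)$ denote quantities that tend to zero with $\epsilon$, at a rate depending only on $K$. Put $b=B_j$, $Z=\ip bF$ and $Z'=\ip b{F'}$. Then $1-o(1)\le|b|\le2K$ and $\|Z'\|_2\le C$. Conditioning on $Y$ and on $Y'$, respectively,
\begin{align*}
\|Z-Z'\|_2^2&=\E[Z(Z-Z')]+\E[Z'(Z'-Z)]\\
&=\E[Z\ip bN]+\E[Z'\ip b{N'}]\\
&\le\sqrt\epsilon\,\big(\|Z-Z'\|_2+2\|Z'\|_2\big).
\end{align*}
Hence $\|Z-Z'\|_2=o(1)$.

The vectors $V=(V_t)$ and $F$ have the same off-diagonal covariances, so
\[
\Var\ip bV-\sum_tb_t^2v_t=\E Z^2-\E Z'^2=o(1).
\]
Also, $\E[U_j\ip bV]=\nu\ip b{A_j}=\nu|b|^2+o(1)$. Therefore
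\[
\Var\big(U_j-\ip bV\big)+\sum_tb_t^2(\nu-v_t)=\nu(1-|b|^2)+o(1).
\]
Both terms on the left are nonnegative, by \eqref{eq:var}, and the right-hand side is at most $o(1)$. It follows that $|b|=1+o(1)$ and
\begin{equation}\label{eq:tight}
\Var\big(U_j-\ip bV\big)=o(1),\quad \sum_tb_t^2(\nu-v_t)=o(1).
\end{equation}
Since $U_j$ is an integer, this implies $|\E e^{2\pi\mathrm i\ip bV}|=1-o(1)$.

We next show that this expectation nearly factors. Let
\[
\xi_t(y)=1+\mathrm i\varphi_t(y)\sin2\pi b_t+\psi_t(y)(\cos2\pi b_t-1).
\]
By R2, and since $V_t\in\{-1,0,1\}$, the mean of $\xi_t(Y_t)$ given the sources is $e^{2\pi\mathrm ib_tV_t}$. Write $\xi_t(y)=e^{2\pi\mathrm ib_t\varphi_t(y)}\omega_t(y)$. Taylor expansion gives $|\omega_t(y)-1|\le Cb_t^2$. Any product of factors $\omega_t$ over distinct slots is thus bounded by $e^{C|b|^2}\le C$. Replacing these factors one at a time gives
\begin{align*}
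&\Big|\prod_t\xi_t(Y_t)-\prod_t\xi_t(Y_t')\Big|\\
&\qquad\le C|Z-Z'|+C\sum_tb_t^2\mathbf 1\{Y_t\ne Y_t'\}.
\end{align*}
The right-hand side has mean $o(1)$, because $\sum_tb_t^2p_t\le|b|\sqrt{d_j}$. Taking expectations,
\[
\E e^{2\pi\mathrm i\ip bV}=\prod_t\E e^{2\pi\mathrm ib_tV_t}+o(1).
\]

By \eqref{eq:char}, we now have $\sum_tv_t^2\sin^2\pi b_t=o(1)$. So, over the slots with $v_t\ge1/4$, the squared distances from $b_t$ to the nearest integer sum to $o(1)$. Over the other slots, $\sum b_t^2=o(1)$ by \eqref{eq:tight}. Thus $b$ is within $o(1)$ of an integer vector. As $|b|=1+o(1)$, for small $\epsilon$ that vector has a single nonzero entry, equal to $\pm1$. Since $|A_j-b|=o(1)$, we obtain $\delta_j=o(1)$. This proves the claim.

Let $j$ be bad. If $d_j\le\epsilon$, the claim gives $|A_j|^2\le1-\epsilon$. Otherwise, $|A_j|^2\le2|B_j|^2+2d_j\le(8K^2/\epsilon+2)d_j$. In both cases $|A_j|^2\le1-\epsilon\delta_j+Cd_j$. Together with \eqref{eq:good},
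\begin{equation}\label{eq:level1}
\sum_{t,j}A_{tj}^2\le n-\epsilon\delta+CD.
\end{equation}

\subsubsection{Terms of higher degree}
Let $\mT=\{t(j):j\text{ good}\}$. For $t=t(j)$,
\begin{equation}\label{eq:inT}
\sum_{|J|\ge2}\rho^{|J|-1}a_t(J)^2\le\rho\big(1-(1-\delta_j)^2\big)\le2\rho\delta_j.
\end{equation}

For the other slots, we supplement $Y_\mT$ to obtain unbiased estimates of all the $U_j$. Set $e_j=U_j$ for bad $j$. Given the sources, draw signs $O_j$ with means $e_j/2$, independently of each other and of $Y$. A sign with mean $a$ has divergence at most $a^2$ from a uniform sign. Hence
\[
I(O^n;S_1^n,S_2^n)\le\sum_j\E e_j^2/4\le\delta/\delta_0.
\]

Put $\hat U_j=2O_j+\varphi_{t(j)}(Y_{t(j)})$ for good $j$, and $\hat U_j=2O_j$ for bad $j$. Lemma~\ref{lem:obs} applies to every $t\notin\mT$, with $K'=K+2$. Moreover,
\begin{align*}
\sum_{t\notin\mT}I(Y_t;\hat U^n)&\le\sum_{t\notin\mT}H(Y_t)-H(Y_{\mT^c}|Y_\mT,O^n)\\
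&\le D+I(O^n;Y_{\mT^c}|Y_\mT)\le D+\delta/\delta_0.
\end{align*}
Let $\lambda=(2K')^{-2}$. For $\rho\le\lambda$ and $|J|\ge2$, we have $\rho^{|J|-1}\le\rho\lambda^{|J|-2}$. Lemma~\ref{lem:obs} and \eqref{eq:inT} therefore give
\begin{equation}\label{eq:high}
\sum_t\sum_{|J|\ge2}\rho^{|J|-1}a_t(J)^2\le C\rho(D+\delta).
\end{equation}

\subsubsection{Combining the bounds}
Choose $\rho_1\le\lambda$ so that $C\rho_1\le\epsilon/2$ in \eqref{eq:high}. Adding \eqref{eq:level1} and \eqref{eq:high},
\[
\sum_t\tau_t\le n-\epsilon\delta/2+CD.
\]
On the other hand, $\sum_t\tau_t^2\ge\sum_{t,j}A_{tj}^4\ge\sum_j(1-\delta_j)^4\ge n-4\delta$. Hence $\sum_t\tau_t(1-\tau_t)\le4\delta+CD$. The proposition follows with $\gamma=\epsilon/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Take $\rho_1,\gamma,C_0$ from Proposition~\ref{prop:budget}, and put $\Delta_{r,\ell}=I_{r,\ell}(\rho)-I_{r,\ell}(0)$. Choose $\rho_0\le\rho_1$ so that, for $\rho\le\rho_0$ and every link, Lemma~\ref{lem:slot} holds with this $\gamma$ and $0\le\Delta_{r,\ell}\le1/C_0$.

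Fix an $(n,m)$ code. Let $\zeta_\ell\in[0,m]$ be the sum of $z_t$ over the slots of band $\ell$. These numbers depend only on the encoders, so they are the same for both receivers. Let $D_r$ be the value of $D$ at receiver $r$. Since the channel is memoryless, Lemma~\ref{lem:slot} gives
\begin{align*}
I(S_1^n,S_2^n;Y_r^m)&=\sum_tI(X_{1,t},X_{2,t};Y_t)-D_r\\
&\le\sum_{\ell\in\mL_r}\big[mI_{r,\ell}(0)+\Delta_{r,\ell}\zeta_\ell\big]-D_r.
\end{align*}

As $\mL_3$ and $\mL_S$ are equal or disjoint, we can choose $0\le\theta_\ell\le\zeta_\ell/n$ such that, for both receivers,
\[
n\sum_{\ell\in\mL_r}\theta_\ell=\min\Big\{n,\sum_{\ell\in\mL_r}\zeta_\ell\Big\}.
\]
Then \eqref{eq:condA} holds. By Proposition~\ref{prop:budget}, $\sum_{\ell\in\mL_r}(\zeta_\ell-n\theta_\ell)\le C_0D_r$. Since $C_0\Delta_{r,\ell}\le1$, the loss $D_r$ cancels the contribution of this excess:
\[
I(S_1^n,S_2^n;Y_r^m)\le\sum_{\ell\in\mL_r}\big[mI_{r,\ell}(0)+n\theta_\ell\Delta_{r,\ell}\big].
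\]
At the destination we also have $I(S_1^n,S_2^n;Y_R^m|Y_S^m)\le I(X_3^m;Y_R^m)\le mC_R$. Apply Fano's inequality at both receivers, divide by $n$, and pass to a subsequence along which $\theta$ converges. This gives \eqref{eq:cond}. The last assertion follows from Theorem~\ref{thm:ach}. \hfill$\square$

\subsection{Side information at both receivers}

Suppose now that the relay knows $W_3^n$ and the destination knows $W^n$. Each is obtained by passing the source pairs through a fixed balanced link, whose output has a function with conditional mean $(S_1+S_2)/2$. For example, both sources may be seen through independent binary symmetric channels with the same crossover probability, other than $1/2$.

\begin{theorem}\label{thm:side}
Let all channel links be regular and balanced, and let the side information be as above. For all $\rho$ below a positive threshold, which depends on the channel links and the side information links,
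\[
\kappa^*=\max\Big\{\frac{H(S_1,S_2|W_3)}{\sum_{\ell\in\mL_3}I_{3,\ell}(0)},\ \frac{H(S_1,S_2|W)}{C_R+\sum_{\ell\in\mL_S}I_{S,\ell}(0)}\Big\}.
\]
\end{theorem}

\begin{proof}
For achievability, use the proof of Theorem~\ref{thm:ach} with $\theta=0$, and form the lists from the side information. For the converse at the destination,
\[
I(S_1^n,S_2^n;Y_S^m|W^n)\le\sum_t\big[I(X_{1,t},X_{2,t};Y_t)-I(Y_t;W^n)\big].
\]
By Lemma~\ref{lem:slot}, the first term in the brackets is at most $I_Q(0)+C\rho\tau_t$, where $Q$ is the link of slot $t$ and $C$ depends only on the links. Apply Lemma~\ref{lem:obs} to the unbiased estimates formed from $W^n$. For $\rho\le\lambda=(2K')^{-2}$, it gives
\[
\rho\tau_t\le2K^2(\rho/\lambda)I(Y_t;W^n).
\]
Each bracket is therefore at most $I_Q(0)$ for small $\rho$. The relay link adds at most $mC_R$, and Fano's inequality gives the second bound. The same argument at the relay gives the first.
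\end{proof}

\section{Discussion}\label{sec:disc}

\begin{remark}
Condition \eqref{eq:condB} is the sum condition at the relay in \cite[Thm.~1]{MDG12}, and \eqref{eq:condC} is the sum condition at the destination in \cite[Thm.~2]{MDG12}. Both are evaluated with time sharing and with the same inputs. Under the assumptions of Theorem~\ref{thm:conv}, one can thus at best combine the stronger half of each scheme. Neither a CPM-only scheme, as contemplated in \cite[Remark~7]{MDG12}, nor a multi-letter mapping can do better.
\end{remark}

\begin{remark}
If the receivers hear disjoint bands, each source sample can be sent uncoded twice, once to each receiver. If they hear the same bands, they share a single budget. In Proposition~\ref{prop:ex}(b), an arbitrarily small $\beta>0$ reduces the gain from $\alpha\Delta$ to about $\alpha\Delta/2$. This does not make $\kappa^*$ discontinuous in $\beta$, since the threshold $\rho_0$ depends on $\beta$.
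\end{remark}

\begin{remark}
If $Y_S$ is a physically degraded version of $Y_3$, the relay can simulate the destination, and so it can decode whenever the destination can. In this case Theorems~\ref{thm:ach} and~\ref{thm:conv} also hold for the MARC.
\end{remark}

\begin{remark}
Some restriction on $\rho$ is necessary. On the noiseless adder, separation achieves the rate $\frac23H(S_1,S_2)$, with the entropy in bits. As $\rho\to1$ this tends to $2/3$, which is below $(4-\rho)/3$. We have not determined the largest valid threshold. The proof also uses the fact that a source sample already has the optimal input marginals. Biased sources remain open, as do partially overlapping sets of bands without side information, and side information at only one receiver.
\end{remark}

\section{Conclusions}\label{sec:conc}

We determined the optimal source-channel rate for sufficiently weakly correlated uniform bits over semi-orthogonal MABRCs with regular, balanced links, when the receivers hear equal or disjoint sets of bands. Without side information, it is optimal to send each sample uncoded at most once per receiver, and to use independent codewords in the remaining slots. Receivers that hear the same bands, but favor different ones, must divide the samples between them. With the side information of Theorem~\ref{thm:side} at both receivers, independent codewords alone are optimal.

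\end{document}
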